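# Identification and minimum distance estimation in heteroscedastic linear errors-in-variables models without validation data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the linear errors-in-variables model with $p$ covariates and independent measurement error. The regression error is symmetric around the origin given the true covariate, but may otherwise depend on it in any way. All distributions are unknown, and there are no validation data, replicates or instruments. We show that three linear forms in three observations are exchangeable at the true slope, which gives confidence sets valid in finite samples. Under a non-normality condition, at most $2^p$ slopes are compatible with the distribution of the data, and this bound is attained. For $p=1$ the condition says only that the slope is nonzero and the covariate is not normal. Under the same condition, a minimum distance estimator over a compact parameter set approaches the compatible slopes at the rate $n^{-1/4}$, which cannot be improved in general. The rate is $n^{-1/2}$ when the slope is identified and an explicit regularity condition holds. These results need no moments or densities. For $p=1$, under the non-normality condition, two compatible slopes must be in the ratio of two consecutive integers, provided that the regression error has an exponential moment or the covariate has none.

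*Keywords:* Conditional symmetry, exchangeability, randomization test, Reiersøl's theorem, robustness.

## 1. Introduction

Reiersøl (1950) proved that the slope of a linear errors-in-variables (EIVs) model with independent errors is determined by the distribution of the observations when the true covariate is not normal. Wolfowitz (1952, 1957) estimated it consistently in one of the first uses of the minimum distance (m.d.) method. Estimators with rate $n^{-1/2}$ that use no side information were given by Spiegelman (1979) and Bickel and Ritov (1987) for normal errors, and by Erickson and Whited (2002) under conditions on higher moments. Nghiem et al. (2020) treat an asymmetric covariate and symmetric errors with positive characteristic functions. Ben-Moshe (2021) extends Reiersøl's theorem to several covariates and gives an estimator under exponential moments. Schennach and Hu (2013) treat nonparametric regression functions.

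In all of this work the regression error is independent of the true covariate, which excludes heteroscedasticity. The deconvolution theorem of Gassiat et al. (2022) permits general dependence between the coordinates of a signal observed with unknown noise. It requires a growth bound on the Laplace transform of the signal and a nondegeneracy condition on the dependence.

Geng and Koul (2022) construct m.d. estimators for the EIVs model from symmetry, motivated by the robustness results of Donoho and Liu (1988). They need the centered measurement error to be symmetric given the surrogate. They also need either known distributions or a validation sample. Their first step is to regress the response on the calibrated covariate, which leaves a conditionally symmetric error. When the calibration is linear, the same data thus follow two linear models with conditionally symmetric errors and different slopes. This raises the question of how much conditional symmetry alone says about the slope.

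Section 2 shows that, under a non-normality condition, conditional symmetry determines the slope up to at most $2^p$ values, whatever the heteroscedasticity and however heavy the tails. Section 3 constructs m.d. estimators and finite sample confidence sets and finds their rates, also under contamination. In the model of Geng and Koul, under the non-normality condition, it gives a robust $n^{1/2}$-consistent estimator with no validation data and no assumption on the distribution of the measurement error. Section 4 treats a single covariate. Under tail conditions it finds all possible ratios of two compatible slopes, and it gives classes of models in which the true slope can be singled out. Most proofs are in the Appendix.

Some of the devices used are classical. The cyclic identity behind Theorem 2.1 has the form of Kolmogorov's criterion for reversibility. Lemma A.3 uses the Wiener–Lévy argument, Lemma A.4 is a Fourier form of the single large jump principle, and the weights in the proof of Theorem 4.1 play the part of Pólya peaks.

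## 2. Identification in the linear EIVs model

We observe $(Y,Z)\in\mathbb R\times\mathbb R^p$, where
$$Y=\alpha+\theta'X+\varepsilon,\qquad Z=X+U, \tag{2.1}$$
$$U\text{ is independent of }(X,\varepsilon),\qquad (X,\varepsilon)=_D(X,-\varepsilon). \tag{2.2}$$
Let $P$ be the law of $(Y,Z)$. Let $\mathcal M_b$ be the set of all laws that have a representation (2.1)–(2.2) with slope $b$. The identified set is $\mathcal I:=\{b:P\in\mathcal M_b\}$.

Take three independent observations $(Y_j,Z_j)$, with indices read modulo 3, and define
$$T_j(b):=2b'Z_j-Y_j+Y_{j-1},\qquad S:=Z_1+Z_2+Z_3,$$
$$V(b):=(T_1(b),T_2(b),T_3(b),S),\qquad V^*(b):=(T_2(b),T_1(b),T_3(b),S).$$
With inequalities read coordinatewise, let
$$\Delta(b):=\sup_x\big|\Pr(V(b)\le x)-\Pr(V^*(b)\le x)\big|,\qquad \mathcal R:=\{b:\Delta(b)=0\}. \tag{2.3}$$

**Theorem 2.1.** *Under (2.1)–(2.2), the law of $V(\theta)$ is invariant under all permutations of its first three coordinates. Consequently $\theta\in\mathcal I\subset\mathcal R$.*

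**Proof.** Cyclic invariance is clear. We have
$$T_j(\theta)=2\theta'U_j+(\theta'X_j-\varepsilon_j)+(\theta'X_{j-1}+\varepsilon_{j-1}).$$
For every $j$, replace $U_j$ by $U_{-j}$ and $(X_j,\varepsilon_j)$ by $(X_{-j-1},-\varepsilon_{-j-1})$. By (2.2) this preserves the joint law. It fixes $S$ and sends $T_j(\theta)$ to $T_{-j}(\theta)$, so $V(\theta)=_DV^*(\theta)$. The argument applies to every representation of $P$, which gives $\mathcal I\subset\mathcal R$. □

For $(t,s)$ near the origin of $\mathbb R\times\mathbb R^p$, let
$$F(t,s):=Ee^{it\varepsilon+is'X},\qquad K:=\log F,\qquad k(s):=K(0,s).$$
By (2.2), $K$ is even in $t$. Write $\partial_v:=\sum_jv_j\,\partial/\partial s_j$, with derivatives taken in the sense of distributions. The non-normality condition is the following.
$$\text{For no } e\ne0 \text{ and no integer } l\ge1 \text{ does }(\partial_e\partial_\theta)^lk\text{ vanish in a neighborhood of }0. \tag{2.4}$$

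**Remark 2.1.** Degenerate laws are counted as normal. If $k$ is a polynomial near $0$, then $X$ is normal by Marcinkiewicz's theorem (Linnik and Ostrovskii, 1977, Chapter II). Hence, for $p=1$, (2.4) holds if and only if $\theta\neq0$ and $X$ is not normal.

For general $p$, let $X=\sum_{j=1}^p\xi_ja_j$, where the $a_j$ form a basis, the $\xi_j$ are independent and not normal, and all $a_j'\theta\ne0$. Then (2.4) holds. Indeed, with $k_j$ the log characteristic function of $\xi_j$,
$$(\partial_e\partial_\theta)^lk=\sum_j(a_j'e)^l(a_j'\theta)^lk_j^{(2l)}(a_j's).$$
If this vanishes, every summand is constant, and so some $k_j$ is a polynomial.

Condition (2.4) also holds if $\theta\ne0$ and $X$ is elliptical, of full rank and not normal. After an affine change of variables, $k$ is radial. Suppose a nonzero real homogeneous operator $Q(\partial)$ annihilates $k$. Then so does the rotation average of $Q^2(\partial)$, which is a positive multiple of a power of the Laplacian. A radial polyharmonic function on a ball is a polynomial, so $X$ would be normal.

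**Theorem 2.2.** *Under (2.1), (2.2) and (2.4), the set $\mathcal R$ is contained in the vertex set of a parallelepiped in $\mathbb R^p$. In particular, $\mathcal I$ has at most $2^p$ points.*

When $p=1$ and third moments exist, the number two has a simple explanation. For centered variables, Theorem 2.1 gives
$$2\theta^2E(YZ^2)-3\theta E(Y^2Z)+E(Y^3)=0.$$
This equation may be vacuous, as it is when $X$ and $\varepsilon$ are independent and symmetric. Theorem 2.2 needs neither moments nor skewness.

**Example 2.1.** The bound is attained. Let $X,U,\varepsilon$ be independent, with $X=_DU$. Let the coordinates $X^{(j)}$ be independent and not normal, and let all $\theta_j\ne0$. For the indices $j$ in any chosen subset, write
$$\theta_jX^{(j)}=\tfrac12\theta_jZ^{(j)}+\tfrac12\theta_j(X^{(j)}-U^{(j)}).$$
Regard these $Z^{(j)}$ as error-free covariates and add the second terms to $\varepsilon$. Then (2.2) still holds. Thus $\mathcal I=\prod_j\{\theta_j/2,\theta_j\}$.

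## 3. M.D. estimation without validation data

Let $\Theta$ be a compact set containing $\theta$. Divide a random sample of size $n\ge3$ into $M=\lfloor n/3\rfloor$ triples, and compute $V_i(b)$ and $V_i^*(b)$ from the $i$th triple. For $\omega\in\{-1,1\}^M$, define
$$\widehat\Delta^\omega(b):=\sup_x\Big|M^{-1}\sum_{i=1}^M\omega_i\big[I(V_i(b)\le x)-I(V_i^*(b)\le x)\big]\Big|.$$
Write $\widehat\Delta$ when all $\omega_i=1$. For $0<\gamma<1$, let
$$\widehat\theta:=\operatorname{argmin}_{b\in\Theta}\widehat\Delta(b),\qquad \mathcal C_n:=\big\{b\in\Theta:\ 2^{-M}\#\{\omega:\widehat\Delta^\omega(b)\ge\widehat\Delta(b)\}>\gamma\big\}. \tag{3.1}$$

These procedures target $\mathcal R$. To reach the possibly smaller set $\mathcal I$, we also use an estimator of Wolfowitz's type, for which we make no computational claim. Let $\|P-Q\|$ be the supremum of $|P(B)-Q(B)|$ over all intersections $B$ of at most $p+2$ closed half-spaces. With $P_n$ the empirical law, let $\widetilde\theta$ minimize
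$$\inf_{Q\in\mathcal M_b}\|P_n-Q\| \tag{3.2}$$
over $b\in\Theta$, to within $1/n$.

Let $\mathcal A_vf(s):=\frac12\int_{-1}^1f(s+rv)\,dr$. The regularity condition for the rate $n^{-1/2}$ is the following.
$$\text{For no }e\ne0\text{ does }\partial_e[K(t,\cdot)-\mathcal A_{t\theta}k](s)\text{ vanish for all }(t,s)\text{ near }0. \tag{3.3}$$

**Lemma 3.1.** *Assume (2.1)–(2.2). Then $\Delta$ is lower semicontinuous, and the following hold for some $c>0$.*

(a) *Under (2.4), $\Delta(b)\ge c\operatorname{dist}(b,\mathcal R)^2$ for all $b\in\Theta$.*

(b) *Under (3.3), $\Delta(b)\ge c\|b-\theta\|$ for all $b$ in a neighborhood $\mathcal N$ of $\theta$.*

We allow an adversary who sees the sample to replace at most $\kappa n$ observations, where $0\le\kappa\le1$. Put
$$\rho_n:=\sqrt{\log(2/\gamma)/n}+\kappa.$$
Constants $C$ may depend on the model and on $\Theta$, but not on $n$, $\gamma$ or $\kappa$. Inner probability is used where measurability is in doubt.

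**Theorem 3.1.** *Assume (2.1)–(2.2).*

(a) *If $\kappa=0$, then $\Pr(\theta\in\mathcal C_n)\ge1-\gamma$ for every $n\ge3$.*

*Moreover, the following hold on an event of probability at least $1-\gamma$.*

(b) *Under (2.4), $\operatorname{dist}(\widetilde\theta,\mathcal I)\le C\rho_n^{1/2}$, and $\operatorname{dist}(b,\mathcal R)\le C\rho_n^{1/2}$ for all $b\in\mathcal C_n\cup\{\widehat\theta\}$.*

(c) *Under (3.3), every point of $\mathcal C_n\cup\{\widehat\theta\}$ that lies in $\mathcal N$ is within $C\rho_n$ of $\theta$. If also $\mathcal I=\{\theta\}$, then $\|\widetilde\theta-\theta\|\le C\rho_n$.*

The exponent in (b) cannot be improved, even when the slope is identified.

**Theorem 3.2.** *There are laws $P_h$, $0\le h\le1$, that satisfy (2.1), (2.2) and (2.4) with $p=1$, $\theta_h=1+h/2$ and $\mathcal R=\{\theta_h\}$, and there is a $c>0$, such that the following hold for $h=c(n^{-1/2}+\kappa)^{1/2}$.*

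(a) *Every estimator errs by at least $h/4$ with probability at least $1/3$, either under $P_0$ or under a contaminated sample from $P_h$.*

(b) *If $\kappa=0$, every confidence set of level $1-\gamma$ for this family contains $\theta_h$ with $P_0$-probability at least $0.9-\gamma$.*

Next suppose that $X,U,\varepsilon$ are mutually independent, as in Geng and Koul (2022). Define $V^\circ,\Delta^\circ,\widehat\Delta^\circ$ and $\mathcal C_n^\circ$ as above, with $T_j(b)$ replaced by
$$T_j^\circ(b):=b'Z_j+Y_{j-1}.$$

**Theorem 3.3.** *Assume (2.1), with $X,U,\varepsilon$ mutually independent.*

(a) *Whether or not $\varepsilon$ is symmetric, $\Delta^\circ(\theta)=0$. If $\kappa=0$, then $\Pr(\theta\in\mathcal C_n^\circ)\ge1-\gamma$.*

(b) *Suppose that $\varepsilon$ is symmetric and (2.4) holds. With probability at least $1-\gamma$, every minimizer of $\widehat\Delta+\widehat\Delta^\circ$ over $\Theta$, and every point of $\mathcal C_n\cap\mathcal C_n^\circ$, is within $C\rho_n$ of $\theta$.*

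**Remark 3.1.** With a validation sample of size $N$, Geng and Koul (2022) obtain the rate $\min(n,N)^{-1/2}$. Part (b) gives $n^{-1/2}$ with $N=0$, together with a contamination bias of order $\kappa$. The price is (2.4). Some such condition is needed, since the slope is not identified when all variables are nondegenerate normal. We do not derive limiting distributions or efficiency bounds.

## 4. The case of a single covariate

In this section $p=1$ and $\theta\ne0$. We say that $\xi$ has an exponential moment if $Ee^{\lambda|\xi|}<\infty$ for some $\lambda>0$. If $X$ has one, let $\Sigma$ be the interior of the strip on which $Ee^{isX}$ converges absolutely.

**Example 4.1.** Let $m\ge1$, let $\xi_0,\dots,\xi_m$ be i.i.d. and not normal, and put
$$Z=\sum_{j=0}^m\xi_j,\qquad Y=2\sum_{j=0}^mj\xi_j.$$
Taking $X=Z$ gives slope $m$ and $\varepsilon=\sum_{j=0}^m(2j-m)\xi_j$. Taking $U=\xi_0$ gives slope $m+1$ and $\varepsilon=\sum_{j=1}^m(2j-m-1)\xi_j$. In both cases, reversing the order of the summands of $X$ verifies (2.2). Hence $\mathcal I=\{m,m+1\}$.

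Under broad conditions, no other ratio of slopes can occur.

**Theorem 4.1.** *Assume (2.1)–(2.2), with $\theta\ne0$ and $X$ not normal. Assume also one of the following.*

(i) *$X$ has no exponential moment.*

(ii) *$X$ has an exponential moment and its characteristic function has a zero in $\Sigma$.*

(iii) *$\varepsilon$ has an exponential moment.*

*If $b\in\mathcal R$ and $d:=b-\theta\neq0$, then $m:=|b/d|$ is a positive integer. Thus $b/\theta$ is a ratio of two consecutive positive integers. If both $X$ and $\varepsilon$ have exponential moments, then near the origin, for some function $c$,*
$$K(t,s)=c(t)+\frac1m\sum_{j=1}^mk\big(s+(m+1-2j)td\big). \tag{4.1}$$

Formula (4.1) is the cumulant structure of Example 4.1, up to a function of $t$ alone. Condition (ii) holds for every bounded nondegenerate $X$, by Hadamard's factorization theorem. If all of (i)–(iii) fail, Theorem 2.2 still applies, but we make no claim about the ratio.

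**Theorem 4.2.** *Assume (2.1)–(2.2), with $\theta\ne0$. Assume also one of the following.*

(a) *$X$ has no exponential moment, and the conditional laws of $\varepsilon$ given $X=x$ form a tight family.*

(b) *$X$ has an exponential moment and its characteristic function has a simple zero in $\Sigma$.*

(c) *$X$ is not normal and is independent of $\varepsilon$.*

(d) *$X$ is nondegenerate normal and $\varepsilon=\sigma(X)\zeta$. Here $\zeta$ is symmetric, nondegenerate and independent of $X$, and $\sigma(X)\ge0$ is not a.s. constant.*

*Then (3.3) holds and $\mathcal R\subset\{\theta/2,\theta\}$, so $\theta$ is the point of $\mathcal R$ farthest from zero. Let $r_n:=\sup\{|b|:b\in\Theta,\ \widehat\Delta(b)\le n^{-1/3}\}$. If $\kappa=0$, any minimizer of $\widehat\Delta$ over $\{b\in\Theta:|b|\ge3r_n/4\}$ equals $\theta+O_p(n^{-1/2})$.*

Case (b) covers, for instance, a uniform covariate or a mixture of two distinct normal laws with a common variance. It allows any conditionally symmetric $\varepsilon$.

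## Appendix

Identities involving $K$ are asserted near the origin, in a neighborhood that can be chosen uniformly for $b$ in a bounded set. They are linear in $K$ and commute with translations of $s$. In the proofs for Sections 2 and 3 we may therefore convolve $K$ in $s$ with a smooth kernel of small support. All $s$-derivatives are then jointly continuous in $(t,s)$. The neighborhoods do not depend on the kernel, so letting it tend to a point mass gives the conclusions for $K$ itself.

Throughout, $d=b-\theta$. Let $\Lambda_b(u,s)$, $u\in\mathbb R^3$, be the log characteristic function of $V^*(b)$ minus that of $V(b)$. Define
$$H_b(t,s):=2t\,\partial_d\big[\mathcal A_{td}K(t,\cdot)-\mathcal A_{tb}k\big](s). \tag{A.1}$$

**Lemma A.1.** *With $t_j=u_{j+1}-u_j$ and $z_j=s+(u_j+u_{j+1})b$,*
$$\Lambda_b(u,s)=\sum_{j=1}^3\big[K(t_j,z_j+t_jd)-K(t_j,z_j-t_jd)\big]=\sum_{j=1}^3H_b(t_j,z_j). \tag{A.2}$$
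*Let $b(\delta)$ be a smooth curve and $l\ge0$. If the $l$th derivative of $\Lambda_{b(\delta)}$ at $\delta=0$ vanishes, then so does that of $H_{b(\delta)}$. In particular, $H_b=0$ for $b\in\mathcal R$.*

**Proof.** The log characteristic function of $(Y,Z)$ is
$$\psi(t,s)=i\alpha t+K(t,s+t\theta)+\log Ee^{is'U}.$$
Those of $V(b)$ and $V^*(b)$ are $\sum_j\psi(t_j,s+2u_jb)$ and $\sum_j\psi(-t_j,s+2u_{j+1}b)$. The terms in $\alpha$ and $U$ cancel in the difference. Since $K$ is even in $t$, the first equality follows. The second holds because the terms
$$t_j\mathcal A_{t_jb}k(z_j)=\int_{u_j}^{u_{j+1}}k(s+2rb)\,dr$$
sum to zero.

Fix $s$. For real $v,w$, let $f(v,w)$ be the $l$th derivative at $\delta=0$ of $H_{b(\delta)}(w-v,s+(v+w)b(\delta))$. Since $H_b$ is odd in $t$, $f$ is antisymmetric. By hypothesis, $f(u_1,u_3)=f(u_1,u_2)+f(u_2,u_3)$.

The bracket in (A.1) vanishes identically at $t=0$, and its derivatives in $(s,b)$ are jointly continuous. Hence $f(v,w)=o(|w-v|)$ uniformly. Dividing $[v,w]$ into short intervals gives $f=0$. Now take $w=-v=t/2$. □

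Put $\ell:=\partial_\theta k$ and $\nabla_vf(s):=f(s+tv)-f(s-tv)$. Let $\sum_{\rm cyc}$ denote the sum over cyclic permutations of the vectors $(a,b,c)$, and define
$$\Omega(t;a,b,c):=\sum\nolimits_{\rm cyc}\nabla_{b-c}\mathcal A_{ta}\ell.$$

**Lemma A.2.** *We have*
$$\sum\nolimits_{\rm cyc}\nabla_{b-c}H_a=2t\,\Omega,\qquad \frac{\partial^3\Omega}{\partial t^3}\Big|_{t=0}=4\,\partial_{a-b}\partial_{b-c}\partial_{c-a}\ell.$$

**Proof.** Rewrite (A.1) as $H_a=\nabla_{a-\theta}K(t,\cdot)-\nabla_ak+2t\mathcal A_{ta}\ell$. For every $v$, the twelve translations in $\sum_{\rm cyc}\nabla_{b-c}\nabla_{a-v}$ cancel in pairs. This gives the first identity.

The coefficient of $t^3$ in $\Omega$ is $\frac13\sum_{\rm cyc}(\partial_{b-c}^3+\partial_{b-c}\partial_a^2)\ell$. For commuting variables, with $\Pi=(a-b)(b-c)(c-a)$, one has $\sum_{\rm cyc}(b-c)^3=3\Pi$ and $\sum_{\rm cyc}(b-c)a^2=-\Pi$. This gives the second identity. □

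**Proof of Theorem 2.2.** By Lemmas A.1 and A.2, $\partial_{a-b}\partial_{b-c}\partial_{c-a}\ell=0$ near $0$ whenever $a,b,c\in\mathcal R$. Let $\mathfrak a\subset\mathbb C[\xi_1,\dots,\xi_p]$ be the ideal generated by the corresponding cubics
$$\{(a-b)'\xi\}\{(b-c)'\xi\}\{(c-a)'\xi\}.$$
Each $Q\in\mathfrak a$ involves only finitely many generators, so $Q(\partial)\ell=0$ near $0$.

The zero set $W$ of $\mathfrak a$ consists of those $\xi\in\mathbb C^p$ for which $b\mapsto b'\xi$ takes at most two values on $\mathcal R$. It therefore contains the real and imaginary parts of each of its points. Suppose that its real points do not span $\mathbb R^p$. Then $e'\xi=0$ on $W$ for some real $e\ne0$. By Hilbert's Nullstellensatz, $(e'\xi)^l\in\mathfrak a$ for some $l\ge1$. Hence $\partial_e^l\partial_\theta k=0$ near $0$, contrary to (2.4).

There are thus $p$ linearly independent real linear forms, each taking at most two values on $\mathcal R$. □

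**Lemma A.3.** *For $b$ in a bounded set, there is a fixed ball $B$ around $0\in\mathbb R^{p+3}$ such that $|\int\chi\Lambda_b|\le C_\chi\Delta(b)$ for all $\chi\in C_c^\infty(B)$.*

**Proof.** Let $\mu_1,\mu_2$ be the laws of $V(b),V^*(b)$. As $b$ varies, they form a tight family. In this proof a hat denotes the Fourier transform. Take a Schwartz function $g$ with $\hat g=1$ on the unit ball. Put $g_r(x)=r^{p+3}g(rx)$ and $\nu_j=g_r-g_r*\mu_j$. For small $r$, uniformly in $b$,
$$\|\nu_j\|_1\le\int\|g-g(\cdot-rx)\|_1\,d\mu_j(x)\le\tfrac12.$$
On the ball $B$ of radius $r$ we have $\hat\mu_j=1-\hat\nu_j$. The logarithmic series then gives
$$\Lambda_b=(\hat\mu_2-\hat\mu_1)\hat\lambda,\qquad \hat\lambda:=\sum_{l\ge1}l^{-1}\sum_{j=0}^{l-1}\hat\nu_1^{\,j}\hat\nu_2^{\,l-1-j},$$
where $\lambda$ is a measure of total variation at most 2. The distribution function of $(\mu_2-\mu_1)*\lambda$ is bounded by $2\Delta(b)$. Integration by parts in each coordinate gives
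$$\Big|\int\chi\Lambda_b\Big|=\Big|\int\hat\chi\,d\{(\mu_2-\mu_1)*\lambda\}\Big|\le2\Big\|\frac{\partial^{p+3}\hat\chi}{\partial x_1\cdots\partial x_{p+3}}\Big\|_1\Delta(b).\qquad\square$$

**Proof of Lemma 3.1.** The laws of $V(b)$ and $V^*(b)$ are weakly continuous in $b$. The supremum in (2.3) may be restricted to their common continuity points. Hence $\Delta$ is lower semicontinuous.

By (A.2), $b$ enters $\Lambda_b$ only through translations of $s$. These can be moved onto the test function, so $b\mapsto\Lambda_b$ is smooth as a map into the distributions on $B$.

Suppose that (a) fails. By compactness and lower semicontinuity, there are $a\in\mathcal R$ and $b_\nu=a+\delta_\nu e_\nu$ such that
$$\delta_\nu\downarrow0,\qquad \|e_\nu\|=1,\qquad e_\nu\to e,\qquad \Delta(b_\nu)=o(\delta_\nu^2).$$
Let $\Lambda',\Lambda''$ be the derivatives in $b$ at $a$. By Lemma A.3 and Taylor's formula,
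$$\Lambda'[e]=0,\qquad \Lambda'[e_\nu/\delta_\nu]\to-\tfrac12\Lambda''[e,e].$$
The range of $\Lambda'$ is finite dimensional, and hence closed. So $\Lambda'[w]+\frac12\Lambda''[e,e]=0$ for some $w\in\mathbb R^p$.

Put $b(\delta)=a+\delta e+\delta^2w$. The derivatives of $\Lambda_{b(\delta)}$ of orders 0, 1 and 2 vanish at $\delta=0$. By Lemma A.1, $H_{b(\delta)}$ and its $s$-gradient are $O(\delta^3)$. Apply Lemma A.2 to the triple $(a,b(\delta),b(-\delta))$. All three difference operators have steps of order $\delta$, so $\Omega=O(\delta^4)$ for each small $t\ne0$.

Since $\Omega$ involves only $\ell$, it is smooth in $(t,\delta)$. Therefore
$$0=\frac{\partial^6\Omega}{\partial t^3\partial\delta^3}\Big|_{t=\delta=0}=48\,\partial_e^3\ell,$$
which contradicts (2.4).

If (b) fails, the same argument at first order, with $a=\theta$, gives $\Lambda'[e]=0$. By Lemma A.1, the derivative of $H_{\theta+\delta e}$ at $\delta=0$ vanishes. This derivative is $2t\,\partial_e[K(t,\cdot)-\mathcal A_{t\theta}k]$, which contradicts (3.3). □

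**Proof of Theorem 3.1.** By Theorem 2.1, the joint law of the $V_i(\theta)$ is unchanged when any subset of them is replaced by the $V_i^*(\theta)$. Part (a) is thus the validity of a randomization test (Lehmann and Romano, 2005, Theorem 15.2.1).

We use the following standard fact about a Vapnik–Chervonenkis class (van der Vaart and Wellner, 1996, Section 2.14). With probability at least $1-\gamma$, the uniform deviation of an empirical measure of $M$ i.i.d. points is at most $C\sqrt{\log(2/\gamma)/M}$. The same bound holds for the supremum of the Rademacher averages at any $M$ fixed points.

The sets $\{V(b)\le x\}$ and $\{V^*(b)\le x\}$ are intersections of $p+3$ half-spaces, so the fact applies to them. Contamination affects at most $\kappa n$ triples. Hence, with probability at least $1-\gamma$,
$$\sup_b|\widehat\Delta(b)-\Delta(b)|+\|P_n-P\|\le C\rho_n.$$
The Rademacher bound shows that $\widehat\Delta\le C\rho_n$ on $\mathcal C_n$, for any data. Put $\Gamma(b):=\inf_{Q\in\mathcal M_b}\|P-Q\|$. Since $\Delta(\theta)=\Gamma(\theta)=0$, on the above event
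$$\Delta\le C\rho_n\ \text{ on }\mathcal C_n\cup\{\widehat\theta\},\qquad\Gamma(\widetilde\theta)\le C\rho_n. \tag{A.3}$$
The claims about $\mathcal C_n$ and $\widehat\theta$ now follow from Lemma 3.1.

For $\widetilde\theta$ we need two facts. First, $\Delta\le6\Gamma$. Indeed, when two observations are fixed, the section of $\{V(b)\le x\}$ or $\{V^*(b)\le x\}$ is empty or an intersection of $p+2$ half-spaces. Replace $P$ by $Q\in\mathcal M_b$ one observation at a time, and apply Theorem 2.1 to $Q$.

Second, if $b_\nu\to b$ and $\Gamma(b_\nu)\to0$, then $b\in\mathcal I$. To see this, take representations with slopes $b_\nu$ whose laws converge weakly to $P$. The sums $X_\nu+U_\nu$ are tight and their summands are independent. The concentration function of each summand dominates that of the sum, so both become tight after opposite shifts. Absorb these shifts into $\alpha_\nu$. Then $\alpha_\nu+\varepsilon_\nu=Y_\nu-b_\nu'X_\nu$ is tight, and its medians $\alpha_\nu$ are bounded. A subsequential limit satisfies (2.1)–(2.2) with slope $b$.

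Thus $\Gamma$ is bounded away from zero on $\Theta$ outside any neighborhood of $\mathcal I$. Under (2.4) the set $\mathcal R$ is finite, so the distances to $\mathcal R$ and to $\mathcal I$ agree near $\mathcal I$. The remaining claims follow from (A.3) and Lemma 3.1. □

**Proof of Theorem 3.2.** Take a unit rate Poisson process on $[h,2]$. Let $X$ be its number of points. Let $Y$ be the sum of the points plus an independent standard normal variable, and let $U$ be an independent Poisson$(1+h)$ variable. Then (2.1), (2.2) and (2.4) hold with slope $1+h/2$.

With $g=1-h/2$ and $\operatorname{sinc}x=\sin x/x$,
$$K(t,s)=-t^2/2+(2-h)\{e^{is}\operatorname{sinc}(tg)-1\}.$$
By Lemma A.1, a point $b\in\mathcal R$ with $d\ne0$ would satisfy $\operatorname{sinc}(td)\operatorname{sinc}(tg)=\operatorname{sinc}(tb)$. Expanding the logarithms gives $d^2+g^2=b^2$ and $d^4+g^4=b^4$, which force $d=0$. So $\mathcal R=\{\theta_h\}$.

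For every $h$, $Z$ is Poisson$(3)$. Given $Z=z$, $Y$ has density $\phi*G_h^{*z}$, where $\phi$ is the standard normal density and
$$G_h=\tfrac13\{(1+h)\delta_0+\mathrm{Leb}|_{[h,2]}\}.$$
We have $\phi*G_0\ge\phi/3$ and
$$|\phi*G_h-\phi*G_0|(y)=\tfrac13\Big|\int_0^h\{\phi(y)-\phi(y-r)\}dr\Big|\le h^2\sup_{0\le r\le1}|\phi'(y-r)|.$$
So the Hellinger distance is $O(h^2)$ when $z=1$. Convolution contracts this distance, so it is $O(zh^2)$ in general, by the triangle inequality. Averaging over $Z$ shows that $P_h$ and $P_0$ are at Hellinger distance $O(h^2)$.

Take $c$ small. If $n^{-1/2}\ge\kappa$, the two samples can be coupled to coincide with probability at least $0.9$. Otherwise, by Markov's inequality, they can be coupled to differ in at most $\kappa n$ places with that probability. Both claims follow. □

**Proof of Theorem 3.3.** We have
$$T_j^\circ(\theta)=\alpha+\theta'(X_1+X_2+X_3)+\theta'U_j+\varepsilon_{j-1}-\theta'X_{j+1}.$$
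The vectors $(U_j,\varepsilon_{j-1},X_{j+1})$, $j=1,2,3$, are i.i.d. Permuting them permutes the $T_j^\circ(\theta)$ and fixes $S$. This proves (a).

For (b), note that $K(t,s)=K(t,0)+k(s)$. If (3.3) failed, the coefficient of $t^2$ would give $\partial_e\partial_\theta^2k=0$, contrary to (2.4). So (3.3) holds. If $\Delta(b)=0$, the coefficient of $t^3$ in $H_b=0$ gives
$$\partial_d\partial_\theta\partial_{2b-\theta}k=0. \tag{A.4}$$

Now suppose that $\Delta^\circ(b)=0$. Evaluating the log characteristic function of $V^\circ(b)$ at $(u_1,u_2,0,s)$ shows that
$$k(s+u_1b+u_2\theta)+k(s+u_2b)+k(s+u_1\theta)$$
is symmetric in $(u_1,u_2)$. Its mixed third derivatives give $\partial_d\partial_\theta\partial_bk=0$. Together with (A.4) this yields $\partial_d\partial_\theta^2k=0$, so $d=0$.

Hence $\theta$ is the only zero of the lower semicontinuous function $\Delta+\Delta^\circ$. By Lemma 3.1(b) and compactness, this function is at least $c\|b-\theta\|$ on $\Theta$. The argument for (A.3) completes the proof. □

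From now on $p=1$, and $K$ is not smoothed. Consider the statement
$$\mathcal A_{td}K(t,\cdot)(s)-\mathcal A_{tb}k(s)\ \text{ does not depend on }s,\text{ for }(t,s)\text{ near }0. \tag{A.5}$$
By Lemma A.1, it holds for every $b\in\mathcal R\setminus\{\theta\}$. It holds for $b=\theta$ exactly when (3.3) fails. If $bd\ne0$ and $m=|b/d|$, differentiating in $s$ gives
$$K(t,s+td)-K(t,s-td)=m^{-1}\{k(s+mtd)-k(s-mtd)\}. \tag{A.6}$$

**Lemma A.4.** *Suppose that $X$ has no exponential moment, and let $\eta>0$. There are operators $L_\nu$ in $s$, built from derivatives and finite differences, with the following properties.*

(a) *$L_\nu e^{isx}=\pi_\nu(x)e^{isx}$, where $\pi_\nu\ge0$, $\pi_\nu(0)=0$, $E\pi_\nu(X)=1$, and $\pi_\nu\to0$ uniformly on bounded sets.*

(b) *For all large $\nu$, $|L_\nu K-L_\nu F|\le\eta$ on a fixed neighborhood of the origin.*

**Proof.** Take a small $\delta>0$ and work where $|F-1|\le\delta$. Since (a) implies $|L_\nu F|\le1$, it suffices for (b) to obtain $L_\nu K=L_\nu F/F+O(\delta)$.

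Suppose first that all $a_j:=E|X|^j/j!$ are finite. The numbers $R_j:=(j^2a_j/\delta)^{1/j}$, $j$ even, are unbounded. Let $\nu\to\infty$ through even indices at which they reach a record, and write $R=R_\nu$. For large $\nu$,
$$a_\nu=\delta R^\nu/\nu^2,\qquad a_j\le2\delta R^j/j^2\quad(1\le j\le\nu).$$
For odd $j\ge3$ this uses the Cauchy–Schwarz inequality, and for $j=1$ it uses $R\to\infty$.

With derivatives taken in $s$ and all $j_i\ge1$, Faà di Bruno's formula reads
$$\frac{K^{(\nu)}}{\nu!}=\sum_{l\ge1}\frac{(-1)^{l-1}}{lF^l}\sum_{j_1+\dots+j_l=\nu}\ \prod_{i=1}^l\frac{F^{(j_i)}}{j_i!}.$$
Here $|F^{(j)}|/j!\le a_j$. By induction on $l$, $\sum\prod j_i^{-2}\le8^{l-1}\nu^{-2}$. So the terms with $l\ge2$ total $O(\delta)a_\nu$. Take $L_\nu=(-i\,\partial/\partial s)^\nu/EX^\nu$. Since $X$ is unbounded, (a) holds.

Otherwise, let $q\ge0$ be the largest even integer with $EX^q<\infty$. Put $B_h=E\{X^q|e^{ihX}-1|^2\}$. By Fatou's lemma, $B_h/h^2\to\infty$ as $h\to0$. Split the expectations below at a large value of $|X|$, and use the Cauchy–Schwarz inequality for the first. This gives
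$$E|X|^j|e^{ihX}-1|=o(B_h^{1/2})\quad(j\le q),\qquad E|X|^j|e^{ihX}-1|^2=o(B_h)\quad(j<q).$$
With $h=1/\nu$, take
$$L_\nu f(s)=(-i)^q\{2f^{(q)}(s)-f^{(q)}(s+h)-f^{(q)}(s-h)\}/B_h,$$
which satisfies (a). Now $K^{(q)}$ is a holomorphic function of $(F,\dots,F^{(q)})$, and its derivative in the last argument is $1/F$. A second order Taylor expansion and the two estimates give $L_\nu K=L_\nu F/F+o(1)$ uniformly. □

**Proof of Theorem 4.1.** *Case (i).* Apply Lemma A.4 with a small $\eta$. Note that $L_\nu F=E\{\pi_\nu(X)e^{it\varepsilon+isX}\}$, and that $|X|\to\infty$ in probability under the weights $\pi_\nu$.

If $b=0$, apply $L_\nu$ to (A.5) at $s=0$ and a fixed small $t\ne0$. This gives
$$E\{\pi_\nu(X)e^{it\varepsilon}\operatorname{sinc}(tdX)\}=1+O(\eta).$$
The left side tends to zero, a contradiction. So $m>0$.

Let $f$ be the triangular density on a short interval centered at $0$. Its characteristic function $\hat f$ takes values in $[0,1]$ and vanishes at infinity. For the finitely many $r$ used below, define along a subsequence
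$$w(r):=\lim_\nu\int L_\nu F(t,rtd)f(t)\,dt=\lim_\nu E\{\pi_\nu(X)\hat f(\varepsilon+rdX)\}\ge0.$$
For distinct $r_j$, the points $\varepsilon+r_jdX$ move apart as $|X|\to\infty$. Hence $\sum_jw(r_j)\le1$. Likewise, $\int L_\nu F(0,rtd)f(t)dt\to I(r=0)$.

Apply $L_\nu$ to (A.6), put $s=rtd$, and integrate against $f$. We obtain
$$w(r+1)-w(r-1)=m^{-1}\{I(r=-m)-I(r=m)\}+O(\eta), \tag{A.7}$$
with a constant depending only on $m$. If $m$ is not an integer, then $m\notin-m+2\mathbb Z$. Thus $w(-m+1+2j)\ge1/m-O(\eta)$ for $0\le j\le\lfloor m\rfloor$. For small $\eta$ these values sum to more than 1, a contradiction.

*Case (ii).* For small $t$, the function $g_t:=\partial K(t,\cdot)/\partial s$ extends meromorphically to $\Sigma$. Its residues are the multiplicities of the zeros of $F(t,\cdot)$. Differentiating (A.5) twice and continuing analytically gives, on $\Sigma$,
$$\frac{g_t(s+td)-g_t(s-td)}{2td}=\frac{g_0(s+tb)-g_0(s-tb)}{2tb}. \tag{A.8}$$
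A quotient with step zero is read as a derivative. For later use, we allow $d=0$ here.

Let $s_0$ be a zero of $F(0,\cdot)$ of multiplicity $\mu$. By Hurwitz's theorem, for small $t$ the function $F(t,\cdot)$ has exactly $\mu$ zeros in a small disc around $s_0$, and they tend to $s_0$. Let $n_t(s)$ be their multiplicity function, set to zero elsewhere. Compare residues in (A.8) on a smaller concentric disc.

If exactly one of $b,d$ is zero, then one side has no nonzero residue. The other side has one, because a nonzero function of finite support cannot be periodic. So $bd\ne0$, and for all $s\in\mathbb C$,
$$n_t(s+td)-n_t(s-td)=\frac\mu m\{I(s=s_0-mtd)-I(s=s_0+mtd)\}.$$
Sum over $s\in s_0-mtd+2td\,\mathbb Z$. The left side telescopes to zero, so $m$ is an integer. Since the left side is integer valued, $m$ also divides $\mu$.

*Case (iii).* By case (i), we may assume that $X$ too has an exponential moment. Equation (A.5) is unaffected by centering $X$ or changing its sign, so let $EX=0$. Put $\mathsf K(t,s)=\log Ee^{t\varepsilon+sX}$ and $\mathsf k=\mathsf K(0,\cdot)$, and write $\partial=\partial/\partial s$. By analytic continuation, (A.5) holds for $\mathsf K$. Comparing powers of $t$ gives
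$$\partial\mathsf K(t,\cdot)=D(td\,\partial)\,\mathsf k',\qquad D(z):=\frac{\sinh mz}{m\sinh z}=\sum_jc_jz^{2j}, \tag{A.9}$$
with $D(z)=z/\sinh z$ when $m=0$. If $m$ is a positive integer, then $D(z)=m^{-1}\sum_{j=1}^me^{(m+1-2j)z}$, which gives (4.1).

Suppose that $m$ is not a positive integer. The singularities of $D$ nearest to $0$ are then simple poles at $\pm i\pi$, and $|c_j|\pi^{2j}$ has a positive limit. Cauchy's estimates for (A.9) and its $s$-derivative give $|\mathsf k^{(j)}(0)|\le C^j$. So $\mathsf k$ is entire, of some finite exponential type $\tau$. Consequently $Ee^{sX}=e^{\mathsf k(s)}$ for all $s$, and
$$\operatorname{Re}\mathsf k(s)\le\mathsf k(\operatorname{Re}s). \tag{A.10}$$
Ostrovskii's theorem states that a characteristic function $e^f$, with $f$ entire of exponential type zero, is normal (Linnik and Ostrovskii, 1977, Chapter II). Hence $\tau>0$.

For $|y|<\pi/\tau$, the series $h_y:=D(iy\partial)\mathsf k$ converges. By (A.9),
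$$Ee^{iy\varepsilon/d+sX}=Ee^{iy\varepsilon/d}\,\exp\{h_y(s)-h_y(0)\}$$
near the origin. Both sides are entire in $s$ and real analytic in $y$, so this holds for all $s$ and all real $|y|<\pi/\tau$. Apart from isolated values of $y$, it follows that
$$\operatorname{Re}h_y(s)\le\mathsf k(\operatorname{Re}s)+C_y. \tag{A.11}$$

We now average (A.11) over translations. On the real line, $\mathsf k$ is convex and nonnegative. By (A.10) and the Borel–Carathéodory inequality, we may assume that $\limsup_{x\to+\infty}x^{-1}\log\mathsf k(x)=\tau$, after changing the sign of $X$ if necessary. For small $\delta>0$, we can therefore choose $a>0$ with $\int_0^ae^{-(\tau-\delta)r}\mathsf k(r)dr\ge1/\delta$. Define
$$w_\delta(r):=c_\delta e^{-\tau r-\delta|r-a|},\qquad G_\delta(z):=\int_0^\infty w_\delta(r)\mathsf k(r+z)\,dr,$$
where $c_\delta$ makes $G_\delta(0)=1$. Then $w_\delta(0)\le\delta$ and $\int_0^\infty w_\delta\le\delta/(\tau-\delta)$.

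For real $x$, the ratio $w_\delta(r)/w_\delta(r+x)$ lies between $e^{\tau x\pm\delta|x|}$. Hence, as $\delta\to0$,
$$G_\delta(x)\to e^{\tau x},\qquad G_\delta(x)\le e^{(\tau+\delta)|x|}+\mathsf k(x)\int_0^\infty w_\delta.$$
Each $G_\delta$ inherits (A.10). By the Borel–Carathéodory inequality, for every $\eta>0$ we have $|G_\delta(z)|\le C_\eta e^{(\tau+\eta)|z|}$, uniformly in small $\delta$. Vitali's theorem and Cauchy's estimates then give
$$D(iy\partial)G_\delta(z)\to D(iy\tau)e^{\tau z},\qquad |y|<\pi/\tau.$$

Put $s=r+iv$ in (A.11), integrate against $w_\delta$ over $r>0$, and let $\delta\to0$. We obtain $\operatorname{Re}\{D(iy\tau)e^{i\tau v}\}\le1$ for all real $v$. Thus $|D(iy\tau)|\le1$ for $y$ arbitrarily close to $\pi/\tau$. This contradicts the pole at $i\pi$.

Finally, in all three cases $b=\pm md$ and $\theta=b-d\ne0$. So $b/\theta=m/(m\mp1)$ is a ratio of consecutive positive integers. □

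**Proof of Theorem 4.2.** We show that (A.5) forces $b=\theta/2$. This proves both (3.3) and $\mathcal R\subset\{\theta/2,\theta\}$. Note that $m=1$ is equivalent to $b=\theta/2$.

In case (a), tightness gives $|L_\nu F(t,s)-L_\nu F(0,s)|\le\eta$ for small $t$, uniformly in $\nu$ and $s$. If $d=0$, applying $L_\nu$ to (A.5) at $s=0$ gives $E\{\pi_\nu(X)\operatorname{sinc}(t\theta X)\}=1+O(\eta)$, which is impossible. If $d\ne0$, then $m>0$ as before, and $w(r)=I(r=0)+O(\eta)$. Equation (A.7) at $r=-1$ now gives $m=1$.

In case (b), the proof of case (ii) shows that $bd\ne0$ and that $m$ divides 1. Case (c) follows from the proof of Theorem 3.3(b), in particular (A.4).

In case (d), $k'$ is affine and so is fixed by every $\mathcal A_v$. By (A.5), for small $t\neq0$ the entire function $F(t,s)/F(0,s)$ is constant if $d=0$, and has the real period $2td$ otherwise. Its modulus is at most $\exp\{\operatorname{Var}(X)(\operatorname{Re}s)^2/2\}$. By Liouville's theorem it is constant in both cases.

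Hence $E(e^{it\varepsilon}|X)=\varphi_\zeta(t\sigma(X))$ is a.s. constant for each small $t$, where $\varphi_\zeta$ is the characteristic function of $\zeta$. Using rational $t$ and continuity, we find $0\le\sigma_1<\sigma_2$ with $\varphi_\zeta(t\sigma_1)=\varphi_\zeta(t\sigma_2)$ for all small $t$. Iteration gives $\varphi_\zeta=1$ near $0$, so $\zeta$ is degenerate. Thus (A.5) holds for no $b$ in this case.

It remains to treat the estimator. We have $\sup_b|\widehat\Delta(b)-\Delta(b)|=O_p(n^{-1/2})$. Since $\Delta$ is lower semicontinuous, $r_n\to_p|\theta|$. With probability tending to one, the set over which we minimize contains $\theta$ and lies in $\{b\in\Theta:|b|\ge2|\theta|/3\}$. On this compact set, $\theta$ is the only zero of $\Delta$. So $\Delta(b)\ge c|b-\theta|$ there, by Lemma 3.1(b), and the rate follows. □

## References

Ben-Moshe, D. (2021). Identification of linear regressions with errors in all variables. *Econometric Theory*, **37**, 633–663.

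Bickel, P.J. and Ritov, Y. (1987). Efficient estimation in the errors in variables model. *Ann. Statist.*, **15**, 513–540.

Donoho, D.L. and Liu, R.C. (1988). The "automatic" robustness of minimum distance functionals. *Ann. Statist.*, **16**, 552–586.

Erickson, T. and Whited, T.M. (2002). Two-step GMM estimation of the errors-in-variables model using high-order moments. *Econometric Theory*, **18**, 776–799.

Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.*, **50**, 303–323.

Geng, P. and Koul, H.L. (2022). Weighted empirical minimum distance estimators in linear errors-in-variables regression models. *J. Statist. Planning & Inference*, **219**, 147–174.

Lehmann, E.L. and Romano, J.P. (2005). *Testing Statistical Hypotheses. 3rd Edition.* Springer, New York.

Linnik, Yu.V. and Ostrovskii, I.V. (1977). *Decomposition of Random Variables and Vectors.* American Mathematical Society, Providence.

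Nghiem, L.H., Byrd, M.C. and Potgieter, C.J. (2020). Estimation in linear errors-in-variables models with unknown error distribution. *Biometrika*, **107**, 841–856.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica*, **18**, 375–389.

Schennach, S.M. and Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *J. Amer. Statist. Assoc.*, **108**, 177–186.

Spiegelman, C. (1979). On estimating the slope of a straight line when both variables are subject to error. *Ann. Statist.*, **7**, 201–206.

van der Vaart, A.W. and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

Wolfowitz, J. (1952). Consistent estimators of the parameters of a linear structural relation. *Skand. Aktuarietidskr.*, **35**, 132–151.

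Wolfowitz, J. (1957). The minimum distance method. *Ann. Math. Statist.*, **28**, 75–88.
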